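# Experimental Design for Policy Choice When the Model May Be Wrong

Claude

*Autonomous unpublished manuscript*

## Abstract

An experiment tailored to a structural model selects a policy with regret of order $1/n$ if the model is right, but may fail entirely if it is wrong. We show that insurance against misspecification can be free to first order. The policy is continuous and subject to convex constraints. Welfare can be measured in the experiment for policies in a neighborhood of the feasible set, and is strongly concave with known Hölder smoothness $\beta>2$. The structural model is regular, nondegenerate, and smoother than this class.

We construct one design that attains two exact bounds. Under the model, its asymptotic Bayes regret is the smallest possible among all sequential experiments, for every continuous prior. Without the model, its worst-case regret is $(b^*+o(1))(\log n/n)^{(\beta-1)/\beta}$, and no experiment with parametric regret under the model has a smaller constant. The design uses a bounded number of waves, and three suffice when $\beta\ge3$ and the policy has at most 25 components. Two waves cannot attain both bounds if sampling at the optimal policy reduces efficiency under the model. For scalar policies and $1+\sqrt{3/2}<\beta\le3$, we find the exact two-wave trade-off.

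## 1 Introduction

Structural models make experiments more valuable because they extrapolate. Higbee (2026) exploits this by designing the second wave of an experiment to minimize the regret of the policy chosen afterwards. In his Progresa application, the resulting design tends to offer large subsidies to a small group of secondary school students, although the policy also covers primary school. The model connects the treatments that are tried to the policy that is adopted.

If that connection is wrong, more data need not help. The decision maker could instead discard the model and search for the best policy directly. With welfare of smoothness $\beta$, the best worst-case regret is then of order $n^{-(\beta-1)/\beta}$ rather than $1/n$. Todd and Wolpin (2023) describe the combination of experiments and structural models as the "best of both worlds." This paper asks whether a single experiment can keep all the efficiency of the model and remain as safe as possible without it.

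In the setting described in the abstract, the answer is yes, and the number of waves matters. There are three results.

First, we derive two lower bounds that apply to every sequential experiment. One bounds Bayes regret under the model. The other says that an experiment with parametric regret under the model has worst-case regret at least $(b^*-o(1))(\log n/n)^{(\beta-1)/\beta}$. The constant $b^*$ has the same formula in every dimension.

Second, we construct a design that attains both bounds. A pilot proposes a policy. A small second wave screens for discrepancies from the model near that policy. If it finds none, the third wave is the efficient structural experiment. Otherwise, nearly all of the third wave audits the two most suspicious treatments. The audit is expensive, but it is rarely needed when the model is right. A small model-free search runs in parallel and supplies a fallback. This search can need more than three waves when the dimension is high or $\beta$ is close to two.

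Third, we show that two-wave experiments face a trade-off. They must choose the size of the audit before they can tell whether it is needed. We bound the resulting loss in every dimension, and the bound is exact for scalar policies with $1+\sqrt{3/2}<\beta\le3$. The optimal two-wave design draws the size of its audit at random.

The setting differs from Higbee's in several respects. The decision maker controls every wave, and sample size is the only experimental budget. Welfare must be measurable on experimental units, since otherwise it is not identified without the model. Policies slightly outside the feasible set must be available as treatments. The Progresa application does not meet these last two requirements as it stands. All results are asymptotic.

### 1.1 Related Literature

Efficient design under a correct model goes back to Chernoff (1953). Tan and Frazier (2022) and Higbee (2026) tailor designs to a subsequent optimization problem. Armstrong (2022) gives efficiency bounds for treatment effects over adaptive designs. Our bound under the model is of this familiar kind, and its proof is a van Trees argument (Gill and Levit, 1995).

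Robust design accepts some loss of efficiency in exchange for protection against bias (Box and Draper, 1959; Stigler, 1971; Wen et al., 2026). We show when the loss is necessary for policy choice and when another wave removes it.

The model-free rate is due to Polyak and Tsybakov (1990). Its dependence on dimension has been sharpened by Akhavan, Pontil and Tsybakov (2020), Zhang et al. (2026), and Loginov et al. (2026). Our fallback is a constrained version of the multistage method of Belitser, Ghosal and van Zanten (2012), who also found the condition under which two stages suffice. These papers do not seek efficiency on a parametric submodel.

A logarithmic price for adaptation is well known in estimation (Lepski, 1990; Brown and Low, 1996). So is the use of extremal problems to obtain exact constants (Donoho, 1994; Lepski and Spokoiny, 1997). Armstrong, Kline and Sun (2025) study adaptation to misspecification with given data. Krishnamurthy, Hadad and Athey (2021) combine a specification test with a fallback in contextual bandits. Collecting more data only after a suspicious signal is a classical device of sequential testing (Chernoff, 1959; Lorden, 1983). To our knowledge, the constant $b^*$, the simultaneous attainment of both bounds, and the two-wave frontier are new.

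### 1.2 Outline

Section 2 sets up the problem and Section 3 describes the design. Section 4 states the results, and Section 5 works through an example. Proofs are in the appendices.

## 2 Environment and decision problem

### 2.1 Welfare and regret

Treatments lie in a compact convex set $Z\subset\mathbb R^k$. A treatment may be a whole schedule, such as a subsidy for each demographic group. Feasible policies form the set
$$\Pi=\{\pi\in\mathbb R^k:g_j(\pi)\le0\text{ for all }j\}\subset Z.$$
A randomly sampled unit assigned to $z$ yields an observation $y\sim P(\cdot\mid z)$, which may include covariates. A known function $u(y,z)$ measures realized welfare. Mean welfare and regret are
$$m_P(z)=\int u(y,z)P(dy\mid z),\qquad R(\pi,P)=\max_\Pi m_P-m_P(\pi).$$

Fix $\beta>2$, and write $\beta=\nu+\alpha$ with $\nu$ an integer and $\alpha\in(0,1]$. Using operator norms, define
$$[f]_E=\sup_{x\ne x'\in E}\frac{\|\nabla^\nu f(x)-\nabla^\nu f(x')\|}{|x-x'|^\alpha}.$$
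The decision maker knows that $P$ belongs to the class $\mathcal P$ of kernels with $m_P\in C^\nu(Z)$ and
$$[m_P]_Z\le L,\qquad -\nabla^2m_P\succeq\kappa I,\qquad \sup_z\int e^{|u(y,z)|}P(dy\mid z)\le M. \tag{1}$$
The positive constants $L,\kappa,M$ are known.

### 2.2 The structural model

The decision maker also has a model $P_\theta$, with densities $p(y\mid z;\theta)$ and parameter $\theta\in\Theta\subset\mathbb R^\ell$. The model may be false. Under $P_\theta$, write $W(z,\theta)$ and $\sigma^2(z,\theta)$ for the mean and variance of $u$. Let $\pi_\theta$ be the optimal policy, and set $R(\pi,\theta)=R(\pi,P_\theta)$.

### 2.3 Experiments and the two criteria

An experiment assigns treatments to $n$ units and then selects $\hat\pi\in\Pi$. Each treatment $z_i$ may depend on all earlier observations and on auxiliary randomness. In a *$w$-wave experiment*, the units form $w$ consecutive groups of nonrandom size, and treatments depend only on the auxiliary randomness and on earlier groups.

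A *prior* is a continuous probability density $q$ on $\Theta$. Let $\mathcal R_n(P)=E_PR(\hat\pi,P)$ and $\mathcal R_n(\theta)=\mathcal R_n(P_\theta)$. The two criteria are
$$\mathcal R_n(q)=\int\mathcal R_n(\theta)q(\theta)\,d\theta,\qquad \overline{\mathcal R}_n=\sup_{P\in\mathcal P}\mathcal R_n(P).$$
Throughout,
$$\gamma=\frac{\beta-1}{\beta},\qquad r_n=\Big(\frac{\log n}{n}\Big)^\gamma .$$

## 3 Solution method

### 3.1 Two benchmarks

Let $\lambda(\theta)$ be the Lagrange multiplier at $\pi_\theta$, and let $\mathcal S(\theta)=\{j:\lambda_j(\theta)>0\}$. Evaluating derivatives at $(\pi_\theta,\theta)$, define
$$H=-\nabla^2_{\pi\pi}W+\sum_j\lambda_j\nabla^2g_j,\qquad B=\nabla^2_{\pi\theta}W.$$
Define the symmetric matrices $G=G(\theta)$ and $A=A(\theta)$ by
$$\tfrac12v'Gv=\max\{v'c-\tfrac12c'Hc:\ \nabla g_j'c=0\text{ for }j\in\mathcal S(\theta)\},\qquad A=B'GB. \tag{2}$$
The matrix $G$ converts an error in marginal welfare into regret. The matrix $A$ does the same for an error in $\theta$.

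Let $J(z,\theta)$ be the Fisher information of a unit assigned to $z$. For a probability measure $\xi$ on $Z$, put $J(\xi,\theta)=\int J(z,\theta)\xi(dz)$. For $s\in[0,1)$, define
$$a(\theta,s)=\inf_\xi\tfrac12\operatorname{tr}\Big(A(\theta)\big[sJ(\pi_\theta,\theta)+(1-s)J(\xi,\theta)\big]^{-1}\Big), \tag{3}$$
where the infimum is over designs for which the inverse exists. This is the best structural regret constant when a share $s$ of the sample must be assigned to the optimal policy itself. The first benchmark is $a(\theta)=a(\theta,0)$.

The second benchmark uses the Landau–Kolmogorov constant (see Kolmogorov, 1939),
$$K_\beta=\sup\{|\phi'(0)|:\phi\in C^\nu(\mathbb R),\ |\phi|\le1,\ [\phi]_{\mathbb R}\le1\}.$$
For $2<\beta\le3$ it equals $\frac{\beta}{\beta-1}(2^{\beta-3}/\beta)^{1/\beta}$. Define
$$b(\theta)=\tfrac12\lambda_{\max}(G(\theta))\,K_\beta^2L^{2/\beta}\Big(\frac{2\sigma^2(\pi_\theta,\theta)}{\beta}\Big)^\gamma,\qquad b^*=\sup_\Theta b(\theta). \tag{4}$$

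### 3.2 The design

Fix a small tolerance $\tau>0$ and let $N=\lfloor n/\sqrt{\log n}\rfloor$. Allocations are rounded down, and leftover units are ignored.

**Fallback.** Use $N$ units for the model-free search of Lemma 3, which returns a policy $\tilde\pi$. It runs alongside the steps below and uses none of their data.

**Wave 1: pilot.** Use $N$ units to obtain an estimate $\hat\theta_1\in\Theta$. Set
$$\hat\pi_1=\pi_{\hat\theta_1},\qquad \hat\sigma=\sigma(\hat\pi_1,\hat\theta_1),\qquad \delta=(1+\tau)\hat\sigma\sqrt{\frac{2\log n}{\beta(1-\tau)n}},\qquad h=(\delta/L)^{1/\beta}.$$
Select a design $\hat\xi$ that nearly solves (3), with $s=0$, at a point close to $\hat\theta_1$. Appendix B specifies the selection.

**Wave 2: screening.** Spread $N$ units evenly over $\hat\pi_1+hX$, where $X$ is the finite grid of Lemma 2. Let $D(z)$ be the sample mean of $u$ at $z$ minus $W(z,\hat\theta_1)$. Let $z^+$ maximize $D$ and let $z^-$ minimize it. Raise an alarm if $D(z^+)-D(z^-)>2\delta$.

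**Wave 3: estimation or audit.** Without an alarm, allocate all remaining units according to $\hat\xi$. With an alarm, allocate a fraction $\tau$ of them according to $\hat\xi$ and divide the rest equally between $z^+$ and $z^-$. Reject the model if $D(z^+)-D(z^-)$, recomputed from these audit units alone, again exceeds $2\delta$.

**Policy.** If the model is rejected, choose $\tilde\pi$. Otherwise choose $\pi_{\hat\theta}$, where $\hat\theta$ is the truncated one-step estimator (12) computed from the units allocated by $\hat\xi$.

The fallback needs $w(\beta,k)$ waves, where
$$x_0=0,\qquad x_{j+1}=\frac{(\beta-1)(1+kx_j)}{2\beta+k},\qquad w(\beta,k)=1+\min\Big\{j:x_j>\frac1{2\beta}\Big\}. \tag{5}$$
This number is finite. It equals two if $k<2\beta(\beta-2)$. It is at most three if $(2\beta+k)^2<2\beta^2(\beta-1)(k+2)$, which includes every $\beta\ge3$ with $k\le25$.

## 4 Asymptotic optimality

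### 4.1 Assumptions

**Assumption 1 (Constraints).** The set $\Pi$ is nonempty and lies in the interior of $Z$. There are finitely many $g_j$, each convex and $C^2$. At every point of $\Pi$, the gradients of the active constraints are linearly independent.

**Assumption 2 (Structural welfare).** The set $\Theta$ is compact and convex with nonempty interior. It lies in the interior of a compact convex set $\Theta^+$ on which the model is defined. Moreover:

1. $W$ is $C^2$ on $Z\times\Theta^+$, and $\sigma^2$ is continuous and positive there.
2. There are $L'<L$, $\kappa'>\kappa$ and $M'<M$ with which every $P_\theta$ satisfies (1).
3. $[W(\cdot,\theta)]_E\to0$ as the diameter of $E\subset Z$ tends to zero, uniformly in $E$ and $\theta$.

Item 3 says that the model is smoother than the possible departures from it. For noninteger $\beta$, it holds if $W$ has $\nu+1$ bounded derivatives in $z$. For integer $\beta$, it requires $W$ to be a polynomial in $z$ of degree less than $\beta$.

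**Assumption 3 (Likelihood).** The density $p$ is positive and $C^3$ in $\theta$. On $\Theta^+$, the first three $\theta$-derivatives of $\log p$ are bounded by a function $\Psi(y,z)$ with $\sup_{z,\theta}E_\theta[\Psi^4\mid z]<\infty$. The information $J(z,\theta)$ is continuous.

**Assumption 4 (Pilot).** There is a design $\xi_0$ with $J(\xi_0,\theta)$ nonsingular on $\Theta$. From $N$ units assigned by $\xi_0$, one can construct $\hat\theta_1\in\Theta$ such that, for every $c>0$,
$$\sup_{\theta\in\Theta}P_\theta(|\hat\theta_1-\theta|>N^{-1/2+c})=O(N^{-2}).$$

By Hoeffding's inequality, a minimum distance estimator has this property if some bounded statistic has a mean that is bi-Lipschitz in $\theta$.

Call $\theta$ *regular* if it is interior to $\Theta$ and every active constraint at $\pi_\theta$ has a positive multiplier. Let $\Theta_r$ be the set of regular points. The last assumption is needed only to make the upper and lower bounds coincide.

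**Assumption 5 (Nondegeneracy).** The set $\Theta\setminus\Theta_r$ has Lebesgue measure zero. Every $\theta\in\Theta$ is a limit of regular points $\theta_j$ with $\mathcal S(\theta_j)=\mathcal S(\theta)$.

This permits weakly binding constraints. It holds automatically if there are none.

### 4.2 Lower bounds

**Theorem 1 (Lower bounds).** *Suppose Assumptions 1–4 hold, and consider any sequence of experiments.*

1. *For every prior $q$,*
$$\liminf_n n\mathcal R_n(q)\ge\int_{\Theta_r}a(\theta)q(\theta)\,d\theta.$$
2. *Let $\theta\in\Theta_r$. Suppose that $\mathcal R_n(\theta)\le n^{-1+o(1)}$, or that $\mathcal R_n(q)=O(1/n)$ for a prior with $q(\theta)>0$. Then*
$$\liminf_n\overline{\mathcal R}_n/r_n\ge b(\theta).$$

The intuition for item 2 is as follows. To keep regret near $1/n$, the decision maker can abandon a correct model with probability at most about $n^{-1/\beta}$. At that significance level, even the whole sample cannot reliably detect a discrepancy smaller than $\sigma\sqrt{2\log n/(\beta n)}$. The constant $K_\beta$ determines how much such a discrepancy can change marginal welfare.

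### 4.3 Attaining both bounds

**Theorem 2 (Asymptotic optimality).** *Suppose Assumptions 1–4 hold. The design of Section 3.2 uses $\max\{3,w(\beta,k)\}$ waves. If $\tau=\tau_n$ tends to zero slowly enough, then*
$$\limsup_n n\mathcal R_n(\theta_n)\le a(\theta)\quad\text{whenever }\theta_n\to\theta\text{ in }\Theta,
\qquad\text{and}\qquad
\limsup_n\overline{\mathcal R}_n/r_n\le b^*.$$

**Corollary 1.** *Under Assumptions 1–5, this design satisfies*
$$n\mathcal R_n(q)\to\int a(\theta)q(\theta)\,d\theta\quad\text{for every prior }q,\qquad \overline{\mathcal R}_n/r_n\to b^*.$$
*No sequence of experiments improves the first limit. No sequence with $\mathcal R_n(q)=O(1/n)$ for some positive prior improves the second. Moreover, at every $\theta\in\Theta$ the design attains the smallest possible value, $a(\theta)$, of*
$$\lim_{\eta\downarrow0}\liminf_n\sup_{\theta'\in\Theta,\ |\theta'-\theta|\le\eta}n\mathcal R_n(\theta').$$

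Thus a decision maker who is certain of the model loses nothing to first order by using this design. The last statement gives, in our setting, a local minimax counterpart to Bayes optimality, a question that Higbee (2026) leaves open.

### 4.4 Two-wave experiments

**Theorem 3 (Two-wave frontier).** *Suppose Assumptions 1–4 hold, and let $\bar b>b^*$.*

1. *Every sequence of two-wave experiments with $\limsup_n\overline{\mathcal R}_n/r_n\le\bar b$ satisfies, for every prior $q$,*
$$\liminf_n n\mathcal R_n(q)\ge\int_{\Theta_r}\int_0^1a\Big(\theta,\big(t\,b(\theta)/\bar b\big)^{1/\gamma}\Big)\,dt\ q(\theta)\,d\theta. \tag{6}$$
2. *Suppose also that Assumption 5 holds, $k=1$, and $1+\sqrt{3/2}<\beta\le3$. Then there is one such sequence for which $n\mathcal R_n(q)$ converges to the right side of (6) for every prior.*

Suppose that sampling at the optimal policy reduces efficiency, meaning that $a(\theta,s)>a(\theta)$ for all $s>0$, on a set of regular parameters with positive prior probability. Then the bound (6) strictly exceeds the bound in Theorem 1 for every finite $\bar b$. Any two-wave sequence that attains the latter must have $\overline{\mathcal R}_n/r_n\to\infty$. If in addition Assumption 5 holds and $w(\beta,k)\le3$, three is exactly the number of waves needed to attain both benchmarks.

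## 5 Application to a quadratic model

Let $Z=[-1,1]$, $\Pi=[-3/4,3/4]$, and
$$u=y=\theta_1+\theta_2z-z^2/2+\sigma\epsilon,\qquad \epsilon\sim N(0,1),$$
with $|\theta_1|\le1$ and $|\theta_2|\le1/2$. Take $\beta=3$, $\kappa<1$, and $M$ large. Assumptions 1–5 hold, with $\pi_\theta=\theta_2$ and $G=1$.

The efficient structural design divides the sample between $-1$ and $1$, and $a(\theta)=\sigma^2/2$. It cannot detect the addition of a small multiple of $z-z^3$ to welfare, so its worst-case regret does not vanish.

Three waves retain Bayes regret $(1+o(1))\sigma^2/(2n)$ and give the optimal worst-case regret
$$\frac{1+o(1)}2\Big(\frac{3L\sigma^2\log n}{4n}\Big)^{2/3}.$$

For two waves, note that a design with mass $s$ at $\theta_2$ has variance at most $1-s(1-\theta_2^2)$. Equality is attainable for $s\le2/3$, so in that range
$$a(\theta,s)=\frac{\sigma^2}{2\{1-s(1-\theta_2^2)\}}.$$
Suppose the decision maker tolerates twice the optimal worst-case constant, so $\bar b=2b^*$. By Theorem 3, the best two-wave design still multiplies asymptotic Bayes regret by the prior mean of
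$$\int_0^1\frac{dt}{1-(1-\theta_2^2)(t/2)^{3/2}},$$
which lies between $1.12$ and $1.19$.

## A Proof of Theorem 1

Assumptions 1–4 hold throughout the appendices. Constants $C$ do not depend on $n$ or $P$. Lemmas are proved in Appendix D. The first is a sensitivity result of a standard type (Bonnans and Shapiro, 2000), and the second collects facts of a classical kind about $K_\beta$.

**Lemma 1.** *Let $m$ be the sum of a linear function and $m_P$, for some $P\in\mathcal P$. For $\theta\in\Theta^+$, put $f=m-W(\cdot,\theta)$, $v=\nabla f(\pi_\theta)$, and $\Delta=\max_\Pi m-m(\pi_\theta)$.*

1. *We have $\Delta\le|v|^2/(2\kappa)$. Also $|\pi_{\theta'}-\pi_\theta|\le C|\theta'-\theta|$ and $R(\pi_{\theta'},\theta)\le C|\theta'-\theta|^2$.*
2. *The matrices $H$ and $B$ are continuous. As $\theta\to\theta_0$, $G(\theta)\preceq G(\theta_0)+o(1)I$, with $G(\theta)\to G(\theta_0)$ if $\mathcal S(\theta)=\mathcal S(\theta_0)$. The set $\Theta_r$ is open. On it, $G$ is continuous and $\pi_\theta$ is $C^1$ with derivative $GB$.*
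3. *For $\theta_0\in\Theta$ and $\tau>0$, there is $r>0$ such that*
$$\Delta\le\tfrac12v'(G(\theta_0)+\tau I)v$$
*whenever $|\theta-\theta_0|$, $|v|$ and $\|\nabla^2f(\pi_\theta)\|$ are at most $r$. For $\theta,\theta'$ near $\theta_0$,*
$$R(\pi_{\theta'},\theta)\le\tfrac12(\theta'-\theta)'(A(\theta_0)+\tau I)(\theta'-\theta).$$
4. *For $\theta\in\Theta_r$ and $e\in\mathbb R^k$, there is a feasible curve $\pi(t)=\pi_\theta+tGe+o(t)$ with $R(\pi(t),\theta)=\frac12t^2e'Ge+o(t^2)$.*

**Lemma 2.** *We have $0<K_\beta<\infty$. Let $\tau\in(0,1)$.*

1. *There are a finite set $X$, a ball $E\supset X$ centered at zero, and a constant $C_\tau$ with the following property. If $[F]_E\le1$ and $\max_XF-\min_XF\le2$, then $|\nabla F(0)|\le(1+\tau)K_\beta$ and $\|\nabla^2F(0)\|\le C_\tau$.*
2. *For each unit vector $e$, there is a compactly supported $F\in C^\nu(\mathbb R^k)$ with $|F|\le1$, $[F]_{\mathbb R^k}\le1$, and $\nabla F(0)=(1-\tau)K_\beta e$.*
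3. *Let $\beta\le3$. Then $K_\beta$ has the value stated in Section 3.1. If $h^\beta=\beta2^{3-\beta}\delta/L$, $[f]_{[-h,h]}\le L$, and $|f(h)-f(-h)|\le2\delta$, then $|f'(0)|\le K_\beta L^{1/\beta}\delta^\gamma$.*

For $\eta>0$ and $s\in[0,1]$, define $a_\eta(\theta,s)$ by adding $\eta I$ inside the inverse in (3). It is bounded, and it is continuous and nondecreasing in $s$. Moreover,
$$a_\eta(\theta,s)\uparrow a(\theta,s)\quad\text{as }\eta\downarrow0,\qquad s<1. \tag{7}$$
To see this, let $c=\lambda_{\min}(J(\xi_0,\theta))$. Replacing $\xi$ by $(1-t)\xi+t\xi_0$ gives $a\le a_\eta/(1-t)$ for $\eta=t(1-s)c$.

By Lemma 1.2, $a$ is upper semicontinuous on $\Theta\times[0,1)$. By Assumption 4, it is bounded when $s$ is bounded away from one.

Define the share of units assigned near the optimal policy by
$$S_n(\theta)=\frac1n\#\{i:|z_i-\pi_\theta|\le(\log n)^{-2}\}.$$

**Proposition 1.** *For every sequence of experiments, prior $q$, and $\eta>0$,*
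$$n\mathcal R_n(q)\ge\int_{\Theta_r}E_\theta\big[a_\eta(\theta,S_n(\theta))\big]q(\theta)\,d\theta-o(1).$$

*Proof.* Fix $\tau\in(0,1)$ and $\theta_0\in\Theta_r$. Choose a ball in $\Theta_r$ around $\theta_0$ on which Lemma 1.3 applies and on which $G$, $B$ and every $J(z,\cdot)$ vary by at most $\tau$. Write $G_0,B_0,A_0$ for values at $\theta_0$.

Let $q_0=\chi^4$, where $\chi$ is smooth and compactly supported in this ball. Let $E^0$ denote integration over $\theta$ with weight $q_0$ and over the data. Define
$$\hat J(\theta)=\frac1n\sum_iJ(z_i,\theta),\qquad \Sigma=(\hat J(\theta_0)+\eta I)^{-1},$$
$$T=\nabla_\theta\log\Big(q_0(\theta)\prod_ip(y_i\mid z_i;\theta)\Big),\qquad v=B_0\Sigma T/n.$$
Apply Lemma 1.3 to $m(z)=W(z,\theta)+v'z$ when $|v|\le r$, and Lemma 1.1 otherwise. This gives
$$R(\hat\pi,\theta)\ge v'(\hat\pi-\pi_\theta)-\tfrac12v'(G_0+\tau I)v-C|v|^3. \tag{8}$$

Both $\Sigma$ and $\hat\pi$ are functions of the data alone. Integrating by parts in $\theta$ with the data fixed yields
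$$nE^0[v'(\hat\pi-\pi_\theta)]=E^0\operatorname{tr}(\Sigma B_0'G(\theta)B(\theta)).$$
The Hessian of $q_0\prod_ip$ integrates to zero in $\theta$. Hence, for any bounded matrix $Q$ that depends only on the data,
$$E^0[T'QT]=-E^0\operatorname{tr}(Q\nabla_\theta T)=nE^0\operatorname{tr}(Q\hat J(\theta))+O(\sqrt n).$$
The last step holds because the terms $\nabla_\theta^2\log p(y_i\mid z_i;\theta)+J(z_i,\theta)$ are martingale differences with bounded second moments, and $q_0\nabla^2\log q_0$ is bounded. Burkholder's inequality gives $E^0|T|^3=O(n^{3/2})$, so $nE^0|v|^3\to0$.

Substitute into (8) and use $\Sigma\hat J(\theta_0)\Sigma\preceq\Sigma$. With $C_\eta$ independent of $\tau$ and $\theta_0$, we obtain
$$nE^0R(\hat\pi,\theta)\ge\tfrac12E^0\operatorname{tr}\big(A(\theta)(\hat J(\theta)+\eta I)^{-1}\big)-C_\eta\tau\int q_0-o(1).$$
By uniform continuity of $J$, half the trace is at least $a_\eta(\theta,S_n(\theta))-o(1)$, uniformly.

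By Vitali's covering theorem and continuity of $q$, there are finitely many such functions $q_0$, with disjoint supports, whose sum is at most $q$ and is within $\tau$ of $q1_{\Theta_r}$ in $L^1$. Sum the inequalities and let $\tau\downarrow0$. ∎

**Proposition 2.** *Let $\theta\in\Theta_r$ satisfy $G(\theta)\ne0$ and $\mathcal R_n(\theta)\le n^{-1+o(1)}$. For $s\in(0,1]$ and $\tau\in(0,1)$, there are kernels $P_n$, belonging to $\mathcal P$ for large $n$, such that*
$$\mathcal R_n(P_n)/r_n\ge(1-\tau)^4b(\theta)s^{-\gamma}P_n(S_n(\theta)\le s)-o(1), \tag{9}$$
$$\mathrm{KL}\big(P_n(\cdot\mid z)\,\|\,P_\theta(\cdot\mid z)\big)\le\frac{(1-\tau^2+o(1))\log n}{\beta sn}\,1\{|z-\pi_\theta|\le(\log n)^{-2}\}, \tag{10}$$
*uniformly in $z$. The same holds along any subsequence on which the hypothesis holds.*

*Proof.* Let $e$ be a leading unit eigenvector of $G(\theta)$, and take $F$ from Lemma 2.2. With $\sigma=\sigma(\pi_\theta,\theta)$, define
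$$\delta^2=(1-\tau)\frac{2\sigma^2\log n}{\beta sn},\qquad h^\beta=\frac{\delta}{(1-\tau)L},\qquad f_n(z)=\delta F\Big(\frac{z-\pi_\theta}h\Big).$$

*The alternative.* Let $\bar u$ be $u$ truncated at a large fixed level. For $z$ near $\pi_\theta$, set
$$\omega=\frac{\bar u-E_\theta[\bar u\mid z]}{\operatorname{Cov}_\theta(\bar u,u\mid z)}.$$
The exponential moment bound lets us choose the level so that $\omega$ is bounded and $E_\theta[\omega^2\mid z]\le(1+\tau)/\sigma^2$. Define $dP_n=(1+f_n\omega)\,dP_\theta$. For large $n$ this is a probability kernel, with mean welfare $m_n=W(\cdot,\theta)+f_n$.

The moment and concavity conditions in (1) eventually hold, because $\delta\to0$ and $\|\nabla^2f_n\|_\infty=O(h^{\beta-2})$. For the Hölder condition, choose $d>0$ so that $W(\cdot,\theta)$ has seminorm at most $\tau L$ on sets of diameter at most $d$. Since $[f_n]\le(1-\tau)L$, pairs of points within distance $d$ satisfy the condition. For more distant pairs, the Hölder quotient is at most $L'+O(h^\alpha)$. Thus $P_n\in\mathcal P$. The expansion $(1+x)\log(1+x)=x+x^2/2+O(|x|^3)$ gives (10).

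*Regret under the alternative.* Let $\mathcal E=\{R(\hat\pi,\theta)\le r_n/\log n\}$. On $\mathcal E$, strong concavity gives $|\hat\pi-\pi_\theta|=o(\sqrt{r_n})$. Since $\|\nabla f_n\|_\infty=O(\sqrt{r_n})$, it follows that $m_n(\hat\pi)\le m_n(\pi_\theta)+o(r_n)$.

On the other hand, evaluate $m_n$ on the curve of Lemma 1.4 at $t=|\nabla f_n(\pi_\theta)|=(1-\tau)K_\beta\delta/h$. This gives
$$\max_\Pi m_n-m_n(\pi_\theta)\ge\tfrac12t^2e'Ge-o(r_n).$$
Substituting for $\delta$ and $h$, we find that on $\mathcal E$,
$$R(\hat\pi,P_n)\ge\big((1-\tau)^4b(\theta)s^{-\gamma}-o(1)\big)r_n.$$

*Change of measure.* Markov's inequality gives $P_\theta(\mathcal E^c)\le n^{-1/\beta+o(1)}$. Under $P_n$, the log-likelihood ratio of the data is the sum of the conditional divergences in (10) plus a martingale with variance $O(n\delta^2)=O(\log n)$. On $\{S_n(\theta)\le s\}$ it is therefore at most $(1-\tau^2/2)\log n/\beta$, outside an event of vanishing $P_n$-probability. Hence
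$$P_n(\mathcal E^c,\ S_n(\theta)\le s)\le n^{(1-\tau^2/2)/\beta}P_\theta(\mathcal E^c)+o(1)\to0,$$
which proves (9). ∎

*Proof of Theorem 1.* Item 1 follows from Proposition 1, the inequality $a_\eta(\theta,s)\ge a_\eta(\theta,0)$, and (7).

Under the first hypothesis of item 2, take $s=1$ in (9) and let $\tau\downarrow0$. The case $G(\theta)=0$ is trivial.

Under the second hypothesis, take a subsequence attaining the lower limit, and thin it so that $\sum1/\log n<\infty$. Then $\sum n\mathcal R_n(q)/\log n<\infty$. For almost every $\theta'$ near $\theta$, it follows that $\mathcal R_n(\theta')\le\log n/n$ eventually along the subsequence. The lower limit is thus at least $b(\theta')$. Let $\theta'\to\theta$ and use continuity of $b$ on $\Theta_r$. ∎

## B Proof of Theorem 2

**Lemma 3.** *There is a $w(\beta,k)$-wave experiment with at most $N$ units whose policy $\tilde\pi$ satisfies $\sup_{P\in\mathcal P}E_PR(\tilde\pi,P)=O(N^{-\gamma})$.*

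With our choice of $N$, this bound is $o(r_n)$.

We also use a Chernoff bound. By (1), a centered welfare observation $\epsilon$ satisfies $\log Ee^{t\epsilon}\le\frac12t^2\operatorname{Var}(\epsilon)+C|t|^3$ for $|t|\le1/2$. Consider $n'$ independent variables of this kind, with arbitrary signs and variances at most $\bar\sigma^2$. For $0<x\le\bar\sigma^2/2$, their average satisfies
$$P(\bar\epsilon>x)\le\exp\Big(-\frac{n'x^2}{2\bar\sigma^2}+\frac{Cn'x^3}{\bar\sigma^6}\Big). \tag{11}$$

Let $\varepsilon_n=n^{-1/2+1/(8\beta)}$ and $\varepsilon_n'=n^{-1/2+1/(4\beta)}$. For a set $\mathcal I$ of units in a later wave, write $J_n(\theta)=n^{-1}\sum_{\mathcal I}J(z_i,\theta)$, and let $\psi_i$ be their scores. Define
$$\tilde\theta=\hat\theta_1+J_n(\hat\theta_1)^{-1}\frac1n\sum_{\mathcal I}\psi_i(\hat\theta_1),\qquad
\hat\theta=\begin{cases}\tilde\theta&\text{if it exists and }|\tilde\theta-\hat\theta_1|\le\varepsilon_n',\\ \hat\theta_1&\text{otherwise.}\end{cases} \tag{12}$$

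**Lemma 4.** *Fix $c>0$, and condition on earlier waves and on the assignments in $\mathcal I$. Uniformly over $\theta\in\Theta$ with $|\hat\theta_1-\theta|\le\varepsilon_n$ and $J_n(\theta)\succeq cI$,*
$$nE_\theta[(\hat\theta-\theta)(\hat\theta-\theta)']\preceq J_n(\theta)^{-1}+o(1)I.$$

*Proof of Theorem 2.* First fix $\tau\in(0,1/2)$.

*Selecting $\hat\xi$.* For each $\theta_0\in\Theta$, choose a design $\xi$ whose value in (3), at $s=0$, is less than $a(\theta_0)+\tau$. By Carathéodory's theorem it can have finite support. Choose a closed ball in $\Theta^+$ around $\theta_0$, of radius at most $\tau$, and a matrix $\bar A\succeq0$ such that, for $\theta,\theta'$ in the ball:

- $R(\pi_{\theta'},\theta)\le\frac12(\theta'-\theta)'\bar A(\theta'-\theta)$;
- $J(\xi,\theta)$ is nonsingular and $\frac12\operatorname{tr}(\bar AJ(\xi,\theta)^{-1})\le a(\theta_0)+\tau$;
- $|\theta-\theta_0|\le r$, with $r$ from Lemma 1.3;
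- $\sigma^2(\pi_\theta,\theta)\le(1+\tau)\sigma^2(\pi_{\theta_0},\theta_0)$.

This is possible by Lemma 1.3 and continuity. Finitely many of the concentric open balls of half the radius cover $\Theta$. Let $\hat\xi$ be the design of the first one that contains $\hat\theta_1$. Below, $\theta_0$ denotes its center.

*Regret under the model.* Regret is bounded, and $|\hat\theta_1-\theta|\le\varepsilon_n$ with probability $1-o(1/n)$, uniformly in $\theta$. Condition on such a pilot. For large $n$, both $\theta$ and $\hat\theta$ lie in the selected ball.

The function $W(\cdot,\theta)-W(\cdot,\hat\theta_1)$ varies by $O(h\varepsilon_n)=o(\delta)$ on the screening grid. The screening means have variance $O(1/N)=o(\delta^2)$. Hence the probability of an alarm tends to zero. There are three contributions to regret.

- Without an alarm, $J_n(\theta)=J(\hat\xi,\theta)+o(1)$. By Lemma 4, conditional expected regret is at most $(a(\theta_0)+\tau+o(1))/n$.
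- With an alarm, $J_n(\theta)=\tau J(\hat\xi,\theta)+o(1)$, so $\pi_{\hat\theta}$ has conditional expected regret $O(1/n)$. Its contribution is $o(1/n)$, because alarms are rare.
- With an alarm, the audit has $(1-\tau+o(1))n$ observations with variances $(1+o(1))\hat\sigma^2$. Applying (11) to half the contrast bounds the rejection probability by $n^{-(1+\tau)^2/\beta+o(1)}$. The fallback is independent of rejection and has expected regret $o(r_n)$. Since $\gamma+1/\beta=1$, it contributes $o(1/n)$.

For large $n$ and all $\theta\in\Theta$, we conclude that
$$n\mathcal R_n(\theta)\le\sup\{a(\theta_0):\theta_0\in\Theta,\ |\theta_0-\theta|\le\tau\}+2\tau. \tag{13}$$

*Regret without the model.* Fix $P\in\mathcal P$ and condition on any pilot. Let $f=m_P-W(\cdot,\hat\theta_1)$ and $v=\nabla f(\hat\pi_1)$. Let $\zeta\delta$ be the largest absolute sampling error among the screening means and, if they are collected, the two audit means. By the variance bound and (11),
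$$E\zeta^2\to0,\qquad P(\zeta>\log n)=O(n^{-2}), \tag{14}$$
uniformly in $P$ and the pilot. We may therefore restrict attention to $\zeta\le\log n$.

Whenever the model is not rejected, the range of $f$ on the grid is at most $2(1+3\zeta)\delta$. Without an alarm, this follows directly from the screening inequality. With an alarm, the range is at most $f(z^+)-f(z^-)+4\zeta\delta$, and passing the audit gives $f(z^+)-f(z^-)\le2\delta+2\zeta\delta$.

By Assumption 2.3, $[f]\le(1+\tau)L$ on $\hat\pi_1+hE$ for large $n$. Apply Lemma 2.1 to
$$F(x)=\frac{f(\hat\pi_1+hx)}{(1+\tau+3\zeta)\delta}.$$
When the model is not rejected, this yields
$$|v|\le(1+\tau)(1+\tau+3\zeta)K_\beta L^{1/\beta}\delta^\gamma,\qquad \|\nabla^2f(\hat\pi_1)\|=O(h^{\beta-2}\log n).$$
Both bounds tend to zero, so Lemma 1.3 gives
$$R(\hat\pi_1,P)\le\tfrac12\big(\lambda_{\max}(G(\theta_0))+\tau\big)|v|^2.$$

The truncation in (12) keeps the final policy close to $\hat\pi_1$. By Lemma 1.1,
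$$m_P(\hat\pi_1)-m_P(\pi_{\hat\theta})=R(\pi_{\hat\theta},\hat\theta_1)+f(\hat\pi_1)-f(\pi_{\hat\theta})\le C\big(\varepsilon_n'^2+|v|\varepsilon_n'\big)=o(r_n). \tag{15}$$
The fallback contributes $o(r_n)$. Taking expectations and using (14), we obtain for large $n$
$$\overline{\mathcal R}_n/r_n\le b^*+C\tau, \tag{16}$$
where $C$ does not depend on $\tau$.

Finally, choose $\tau_n\to0$ slowly enough that (13) and (16) hold for all large $n$. Upper semicontinuity of $a$ completes the proof. ∎

*Proof of Corollary 1.* By (13), $n\mathcal R_n(\theta)$ is uniformly bounded. The Bayes limit follows from Theorem 1.1, Theorem 2, and the reverse Fatou lemma. Assumption 5 and Lemma 1.2 give $b^*=\sup_{\Theta_r}b$, so the worst-case statements follow from Theorem 1.2 and Theorem 2.

Each $a_\eta(\cdot,0)$ is continuous along sequences on which $\mathcal S$ equals its value at the limit. By (7), $a$ is lower semicontinuous along such sequences. Theorem 1.1, applied to priors supported in small balls, therefore gives the local minimax lower bound at regular points. Assumption 5 extends it to all of $\Theta$, and Theorem 2 gives attainment. ∎

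## C Proof of Theorem 3

### C.1 Lower bound

We may assume the lower limit in (6) is finite. Pass to a subsequence attaining it with $\sum1/\log n<\infty$. As in Appendix A, $\mathcal R_n(\theta)\le\log n/n$ eventually, for $q$-almost every $\theta$. Parameters with $A(\theta)=0$ contribute nothing to (6), so consider the open set of regular parameters with $A(\theta)\ne0$.

Let $\mu_n(\theta)$ be the expected number of first-wave units within $(\log n)^{-2}$ of $\pi_\theta$, divided by $n$. The law of the first-wave assignments does not depend on $P$.

Since $GB\ne0$, each parameter under consideration has a convex neighborhood on which some coordinate of $\pi_\theta$ has a partial derivative bounded away from zero. Within that neighborhood, $\{\theta:|\pi_\theta-z|\le d\}$ has measure at most $Cd$, uniformly in $z$. By Fubini's theorem, $\mu_n(\theta)\log n$ has integral $O(1/\log n)$ there. These integrals are summable, so $\mu_n(\theta)\log n\to0$ almost everywhere.

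Fix $\theta$ with both almost-everywhere properties, and take $P_n$ from Proposition 2. By (10) and Pinsker's inequality, the joint laws of the auxiliary randomness and the first-wave data under $P_n$ and $P_\theta$ merge in total variation. In a two-wave experiment, these variables determine $S_n(\theta)$. We may therefore replace $P_n(S_n(\theta)\le s)$ in (9) by $P_\theta(S_n(\theta)\le s)$. Letting $\tau\downarrow0$ gives
$$\limsup_nP_\theta(S_n(\theta)\le s)\le\min\{1,\ \bar b\,s^\gamma/b(\theta)\}.$$

The right side is the distribution function of $(Vb(\theta)/\bar b)^{1/\gamma}$, where $V$ is uniform on $[0,1]$. Since $a_\eta(\theta,\cdot)$ is continuous and nondecreasing,
$$\liminf_nE_\theta a_\eta(\theta,S_n(\theta))\ge\int_0^1a_\eta\big(\theta,(tb(\theta)/\bar b)^{1/\gamma}\big)\,dt.$$
Proposition 1, Fatou's lemma, and (7) now give (6). ∎

### C.2 Attainment

Here $w(\beta,1)=2$, so the fallback fits into two waves. Run it and the pilot as before.

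*The design.* Fix a small $\tau>0$. For each $\theta_0\in\Theta$, define
$$b_0=\tfrac12(G(\theta_0)+\tau)K_\beta^2L^{2/\beta}\Big(\frac{2(1+\tau)^3\sigma^2(\pi_{\theta_0},\theta_0)}\beta\Big)^\gamma=b(\theta_0)+O(\tau).$$
Draw $V$ uniformly on $[0,1]$, independently of the data. Let $s$ be the smallest positive multiple of $\tau$ that is at least $(Vb_0/\bar b)^{1/\gamma}$. Since $\bar b>b^*$, these shares are bounded away from one, uniformly for small $\tau$.

For each of the finitely many possible $s$, choose a finitely supported design $\xi_s$ whose value in (3) is less than $a(\theta_0,s)+\tau$. Construct a finite cover as in Appendix B. Its second condition is now imposed for each $s$, with the information matrix in (3) and the bound $a(\theta_0,s)+\tau$. Select the center $\theta_0$ using $\hat\theta_1$, and set
$$\delta=(1+\tau)\hat\sigma\sqrt{\frac{2\log n}{\beta sn}},\qquad h^\beta=\beta2^{3-\beta}\delta/L.$$

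In the second wave, assign $sn/2$ units to each of $\hat\pi_1\pm h$ and $N$ units to $\hat\pi_1$. Allocate the remaining available units by $\xi_s$. Let $D_+,D_-,D_0$ be the mean residuals at the three points. Accept the model if
$$|D_+-D_-|\le2\delta\qquad\text{and}\qquad|D_++D_--2D_0|\le\delta\log n.$$
On acceptance, choose $\pi_{\hat\theta}$, computing (12) from all these second-wave units. Otherwise choose $\tilde\pi$.

*Regret under the model.* Condition on a pilot with $|\hat\theta_1-\theta|\le\varepsilon_n$ and on $V$. By (11), rejection has probability at most $n^{-(1+\tau)^2/\beta+o(1)}$, so the fallback contributes $o(1/n)$. Also
$$J_n(\theta)=sJ(\pi_\theta,\theta)+(1-s)J(\xi_s,\theta)+o(1).$$
By Lemma 4, conditional expected regret is at most $(a(\theta_0,s)+\tau+o(1))/n$, uniformly.

The values $a(\theta_0,s)$ are bounded uniformly in small $\tau$. As $\tau\to0$ at a regular $\theta$, we have $\theta_0\to\theta$ and $s\to(Vb(\theta)/\bar b)^{1/\gamma}$. By upper semicontinuity of $a$ and the reverse Fatou lemma, the upper limit of $E_Va(\theta_0,s)$ is at most the inner integral in (6).

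*Regret without the model.* Condition on the pilot. Define $f$ and $v$ as in Appendix B, and define $\zeta$ from the three sample means. Then (14) still holds. The number $\rho=\frac12(G(\theta_0)+\tau)v^2$ is fixed by the pilot and does not depend on $V$.

Suppose the model is accepted and $\zeta\le\log n$. The second acceptance condition and the Hölder bound give $f''(\hat\pi_1)=O(h^{\beta-2}\log n)$. The first condition and Lemma 2.3 give
$$|v|\le(1+\zeta+o(1))K_\beta L^{1/\beta}\delta^\gamma.$$
By Lemma 1.3 and (15), regret is at most $\rho+o(r_n)$. Moreover,
$$\rho\le(1+\zeta+o(1))^2b_0s^{-\gamma}r_n.$$

Since $s\ge\tau$, the event $\zeta>\tau$ contributes $o(r_n)$ by (14). When $\zeta\le\tau$, the inequality $b_0s^{-\gamma}\le\bar b/V$ shows that acceptance requires $\rho V\le(1+2\tau)^2\bar b\,r_n$. Up to $o(r_n)$, the remaining contribution is therefore at most
$$\rho\,P\big(\rho V\le(1+2\tau)^2\bar b\,r_n\big)\le(1+2\tau)^2\bar b\,r_n.$$
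The fallback adds $o(r_n)$.

Let $\tau\to0$ slowly. Then $\limsup_n\overline{\mathcal R}_n/r_n\le\bar b$. Since $\Theta\setminus\Theta_r$ is null, the reverse Fatou lemma bounds $\limsup_n n\mathcal R_n(q)$ by the right side of (6). Item 1 gives the matching lower bound. ∎

## D Proofs of Auxiliary Results

We use the following observation. Suppose a function on a bounded convex set has bounded seminorm and is bounded on a fixed finite subset that determines polynomials of degree $\nu$. Its Taylor polynomial is then bounded on that subset and so has bounded coefficients. Hence its derivatives through order $\nu$ are bounded. Since $|m_P|\le\log M$, the Hessians of the $m_P$ are uniformly bounded and equicontinuous over $\mathcal P$.

*Proof of Lemma 1.* Let $\pi_\theta+c$ maximize $m$ over $\Pi$. Optimality of $\pi_\theta$ gives $\nabla_\pi W(\pi_\theta,\theta)'c\le0$. Hence
$$0\le\Delta\le v'c-\kappa|c|^2/2,$$
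so $|c|\le2|v|/\kappa$ and $\Delta\le|v|^2/(2\kappa)$. Taking $m$ to be the welfare function at another parameter gives the rest of item 1.

Continuity of $\pi_\theta$ and linear independence imply continuity of $\lambda(\theta)$, and hence of $H$ and $B$. For $\theta$ near $\theta_0$, we have $\mathcal S(\theta)\supset\mathcal S(\theta_0)$. The claims about $G$ then follow from (2). At a regular point the active set is locally constant. The implicit function theorem applied to the first-order conditions gives the derivative $GB$. This proves item 2.

For item 3, let $\Gamma$ have columns $\nabla g_j(\pi_{\theta_0})$ for $j\in\mathcal S(\theta_0)$, and write $H_0=H(\theta_0)$. Duality in (2) gives
$$v'G(\theta_0)v=\min_\mu\,(v-\Gamma\mu)'H_0^{-1}(v-\Gamma\mu).$$
Take the minimizer $\mu$, which is linear in $v$, and extend it by zeros. For small $r$, we have $\lambda(\theta)+\mu\ge0$, and the constraints in $\mathcal S(\theta_0)$ bind at $\pi_\theta$. Thus $\mathcal L=m-(\lambda(\theta)+\mu)'g$ is at least $m$ on $\Pi$ and equals $m$ at $\pi_\theta$.

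As $r\to0$, the gradient of $\mathcal L$ at $\pi_\theta$ is $v-\Gamma\mu+o(|v|)$. Its Hessian between $\pi_\theta$ and $\pi_\theta+c$ is $-H_0+o(1)$. Therefore
$$\Delta\le(v-\Gamma\mu)'c-\tfrac12c'H_0c+o(|v|^2)\le\tfrac12v'G(\theta_0)v+o(|v|^2).$$
For the second inequality of item 3, apply this at base point $\theta'$ with $m=W(\cdot,\theta)$. In that case $v=B(\theta_0)(\theta-\theta')+o(|\theta-\theta'|)$.

For item 4, the vector $Ge$ is tangent to the active constraints. The implicit function theorem gives a curve with this tangent along which they remain active. Along the curve, $W$ equals the Lagrangian, whose gradient vanishes at $\pi_\theta$. Expand to second order and use $GHG=G$. ∎

*Proof of Lemma 2.* By the observation above, the functions defining $K_\beta$ have uniformly bounded derivatives through order $\nu$. Thus $K_\beta$ is finite. A small multiple of the sine function shows that it is positive.

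For item 1, let $E_j$ be the ball of radius $j$ and let $X_j=2^{-j}\mathbb Z^k\cap E_j$. After subtracting a constant, $|F|\le1$ on $X_j$. The observation gives the Hessian bound for large $j$. Suppose the gradient bound failed for all large $j$. The Arzelà–Ascoli theorem would give a limit $F$ on $\mathbb R^k$ with $|F|\le1$, $[F]\le1$, and $|\nabla F(0)|\ge(1+\tau)K_\beta$. Its restriction to the line along $\nabla F(0)$ would contradict the definition of $K_\beta$.

For item 2, choose an admissible $\phi$ with $\phi'(0)>(1-\tau)K_\beta$. Let $\chi$ be smooth, compactly supported, valued in $[0,1]$, and equal to one near zero. By the product rule, $\chi(x/\varrho)\phi(e'x)$ has seminorm at most $1+O(\varrho^{-\alpha})$. Take $\varrho$ large and multiply by $(1-\tau)K_\beta/\phi'(0)$.

For item 3, the identity
$$f(h)-f(-h)-2hf'(0)=\int_0^h(h-t)\big(f''(t)-f''(-t)\big)\,dt$$
gives
$$|f'(0)|\le\frac\delta h+\frac{2^{\beta-3}Lh^{\beta-1}}{\beta(\beta-1)}=\frac{\beta\delta}{(\beta-1)h}.$$
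For sharpness, take $L=\delta=1$ and define on $[-h,h]$
$$\phi(t)=\frac{\beta t}{(\beta-1)h}-\frac{2^{\beta-3}\operatorname{sgn}(t)|t|^\beta}{\beta(\beta-1)}.$$
This function increases from $-1$ to $1$, with $\phi'(\pm h)=0$. Extend it by repeated reflection at the endpoints. Its second derivative is then $-2^{\alpha-1}\operatorname{sgn}(t)|t|^\alpha$ composed with a 1-Lipschitz triangular wave, so $[\phi]_{\mathbb R}\le1$. It attains the bound. ∎

*Proof of Lemma 3.* Let $Q\subset\Pi$ be a compact convex set that contains the optimal policy $\pi_P$. Take the cubes of a regular grid of side $d$ that meet $Q$. They lie in $Z$ when $d$ is small. In each cube, sample at the $(\nu+1)^k$ equally spaced tensor nodes and interpolate the sample means. The resulting function $\hat m$ is continuous across faces.

Interpolation reproduces polynomials of degree $\nu$. If the largest error at a node is $\epsilon$, then $\hat m-m_P$ is Lipschitz on $Q$ with constant $\Lambda\le C(d^{\beta-1}+\epsilon/d)$. A maximizer $\tilde\pi$ of $\hat m$ over $Q$ satisfies
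$$\tfrac\kappa2|\tilde\pi-\pi_P|^2\le R(\tilde\pi,P)\le\Lambda|\tilde\pi-\pi_P|.$$
Hence $|\tilde\pi-\pi_P|\le2\Lambda/\kappa$ and $R(\tilde\pi,P)\le2\Lambda^2/\kappa$.

Put $y_j=(1+kx_j)/(2\beta+k)$. While $x_j\le1/(2\beta)$, we have $y_j\ge x_j$, and so $x_{j+1}=(\beta-1)y_j\ge(\beta-1)x_j$. Since $x_1>0$ and $\beta>2$, the number $w$ in (5) is finite.

Use $N/w$ units per wave, and let $\tilde N=N/\log N$. Start with $Q=\Pi$. At step $j=0,\dots,w-2$, suppose $Q$ contains $\pi_P$ and has diameter $O(\tilde N^{-x_j})$. Take $d=\tilde N^{-y_j}$. The number of nodes is
$$O(\tilde N^{k(y_j-x_j)})=O(\tilde Nd^{2\beta}).$$
With equal allocation, (11) and a union bound give $\epsilon\le Cd^\beta$ with probability $1-O(N^{-2})$. On that event,
$$|\tilde\pi-\pi_P|\le Cd^{\beta-1}=C\tilde N^{-x_{j+1}}.$$
Take the next $Q$ to be the intersection of $\Pi$ with the ball of this radius around $\tilde\pi$.

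In the last wave, take $d=N^{-1/(2\beta)}$. The diameter of $Q$ is now $o(d)$, so the number of nodes is bounded and $E\epsilon^2=O(1/N)$. Including the earlier failure events, expected regret is
$$O\big(d^{2\beta-2}+(Nd^2)^{-1}+N^{-2}\big)=O(N^{-\gamma}).\qquad∎$$

*Proof of Lemma 4.* Assumption 3 implies the usual score and information identities. It also makes $J(z,\cdot)$ uniformly Lipschitz, because the $\theta$-derivative of $\psi\psi'p$ is bounded by $(2\Psi^2+\Psi^3)p$. A Taylor expansion gives
$$\frac1n\sum_{\mathcal I}\psi_i(\hat\theta_1)=\frac1n\sum_{\mathcal I}\psi_i(\theta)-J_n(\theta)(\hat\theta_1-\theta)+O_{L^2}\big(\varepsilon_nn^{-1/2}+\varepsilon_n^2\big).$$
Since $J_n(\hat\theta_1)=J_n(\theta)+O(\varepsilon_n)$ and $\varepsilon_n^2=o(n^{-1/2})$,
$$\tilde\theta-\theta=J_n(\theta)^{-1}\frac1n\sum_{\mathcal I}\psi_i(\theta)+o_{L^2}(n^{-1/2}).$$
This proves the bound for $\tilde\theta$. By Chebyshev's inequality, truncation occurs with probability $O(1/(n\varepsilon_n'^2))$. On that event the squared error is at most $\varepsilon_n^2$, so it contributes $o(1/n)$. ∎
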